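# Complete linear descriptions for fixed ship sequences in the berth allocation problem with tides

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete *berth allocation problem with tides*, ships enter and leave $m$ berths only during $p$ given high-tide periods. Marenco recently studied a mixed integer formulation of this problem and left undescribed its projection onto the time and tide variables of one ship. We give a complete linear description, in the original variables, of the convex hull of the schedules of any fixed sequence of $q$ ships on one berth. It can be separated in $O(q^2p)$ operations. For $q=1$ it is the missing projection, provided that the other ships fit in $m-1$ berths. We list all facets of the one-ship polytope when the ship has at least three possible arrival periods and two possible departure periods; there can be exponentially many. When two berths are spare and any two ships can share a berth in either order, we determine which of these facets lift to the whole formulation. With two spare berths, we also describe the projection onto the tide variables of two ships and one of their precedence variables.

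**Keywords:** berth allocation problem; tides; convex hull; facets; separation

## 1. Introduction

The *berth allocation problem* asks where and when each ship calling at a port should be served [2]. In its static and discrete version, the ships are known beforehand and the quay is divided into berths that hold one ship at a time.

In shallow ports, ships can be moved only when the water is high, and several models include this restriction [1, 5, 6]. Marenco [9] began the polyhedral study of a formulation with continuous arrival and departure times and binary variables that select their high-tide periods. His two projection theorems concern a single ship. One deals with its arrival time and arrival period [9, Theorem 3], and the other with its arrival and departure periods [9, Theorem 5]. He observes that his inequalities do not describe the projection onto all these variables together with the departure time.

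In this work we describe that projection, as the first case of a more general result. Theorem 1 gives the convex hull of the schedules of any fixed sequence of ships, for arbitrary attention times and high-tide periods. Under the assumptions on spare berths and available periods given in the abstract, Theorems 2–4 derive the one-ship projection, its facets, and the facets they induce in the whole formulation. Theorem 5 treats two ships whose precedence variable is not fixed.

Algorithms for timing a fixed sequence under multiple time windows are well known [14], and big-M models for such constraints appear in [12]. Our contribution is the explicit system of inequalities, which to our knowledge is new. We use several existing ideas to obtain it. Lemma 1 adapts the integrality of time-indexed precedence formulations, surveyed in [10]. Discretizing continuous variables and then projecting by a flow argument follows the approach of [3, 4] to mixed integer sets with difference constraints. The reduction to intervals in Theorem 1 is familiar from Minkowski sums of simplices [11]. The paths in the proof of Theorem 3 are those of staircase triangulations [8, 13].

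Section 2 recalls the formulation, Section 3 contains the polyhedral results, and Section 4 addresses separation and the makespan.

## 2. The berth allocation problem with tides

Let $N$, $M$ and $T=\{1,\dots,p\}$ be the sets of ships, berths and high-tide periods, with $|N|=n$ and $|M|=m$. Ship $i$ has attention time $a_i\ge0$. Period $t$ is the interval $[s_t,e_t]$, where $s_1<e_1<s_2<\dots<e_p$. Put $\mu=e_p-s_1$.

The formulation of [9] has continuous variables $l_i$ and $r_i$ for the arrival and departure of ship $i$, and $z$ for the makespan. Its binary variables are $x_{ik}$ (ship $i$ uses berth $k$), $y_{ij}$ (ship $i$ precedes ship $j$), and $wl_{it}$, $wr_{it}$ (ship $i$ arrives, respectively departs, in period $t$). It minimizes $z$ subject to the following constraints, for all $i\ne j$ in $N$, $k\in M$ and $t\in T$:

$$\textstyle\sum_{k\in M} x_{ik}=\sum_{t\in T} wl_{it}=\sum_{t\in T} wr_{it}=1,\tag{1}$$
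$$r_i\ge l_i+a_i,\tag{2}$$
$$r_i\le z,\tag{3}$$
$$r_i\le l_j+\mu(1-y_{ij}),\tag{4}$$
$$x_{ik}+x_{jk}-1\le y_{ij}+y_{ji},\tag{5}$$
$$s_t-\mu(1-wl_{it})\le l_i\le e_t+\mu(1-wl_{it}),\tag{6}$$
$$s_t-\mu(1-wr_{it})\le r_i\le e_t+\mu(1-wr_{it}).\tag{7}$$

Let $P$ be the convex hull of the feasible solutions. Note that the constraints allow $y_{ij}=1$ for ships on different berths, as long as $r_i\le l_j$.

Let $\pi=(i_1,\dots,i_q)$ be a sequence of distinct ships. A *schedule* of $\pi$ is an assignment of the variables $l,r,wl,wr$ of these ships in which:

- every arrival and departure selects one period and lies in it;
- constraints (2) hold;
- $r_{i_c}\le l_{i_{c+1}}$ for $c<q$.

We denote by $Q(\pi)$ the convex hull of these schedules.

## 3. Polyhedral exploration

We first relate $Q(\pi)$ to $P$.

**Proposition 1.** *Consider the face of $P$ defined by $y_{i_ci_{c+1}}=1$ for $c<q$, which is $P$ itself if $q=1$. Its projection onto the variables $l,r,wl,wr$ of the ships of $\pi$ is contained in $Q(\pi)$. Equality holds if the other ships can be scheduled on $m-1$ berths.*

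*Proof.* Every solution in the face restricts to a schedule of $\pi$. Conversely, any schedule of $\pi$ can be placed on the free berth. ∎

We call the $2q$ arrivals and departures *events*, and number them $1,\dots,2q$ in the order prescribed by $\pi$. Let $b_v$ be the total attention time of the ships of $\pi$ whose departure event has index greater than $v$. Let $\xi_v$ be the time of event $v$ plus $b_v$, and let $w_{vt}$ be its $wl$- or $wr$-variable for period $t$. Define the *windows*

$$[\alpha_{vt},\beta_{vt}]=[s_t+b_v,\;e_t+b_v].$$

After this translation, a schedule is a choice of a window and a point $\xi_v$ in it for each event, such that $\xi_1\le\dots\le\xi_{2q}$.

Let $\lambda_0<\dots<\lambda_K$ be the distinct endpoints of all the windows. For $k=1,\dots,K$ put $d_k=\lambda_k-\lambda_{k-1}$, and define the linear forms

$$Z_{vt}=\sum_{t'\ge t}w_{vt'},\qquad A_{vk}=\sum_{t:\,\alpha_{vt}\ge\lambda_k}w_{vt},\qquad B_{vk}=\sum_{t:\,\beta_{vt}\ge\lambda_k}w_{vt}.$$

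Empty sums are zero. Every schedule satisfies

$$w_{vt}\ge0,\qquad \textstyle\sum_t w_{vt}=1\qquad\text{for all }v.\tag{8}$$

The next lemma is stated for a partial order on the events, as this will be needed in Section 4.

**Lemma 1.** *Let $\preceq$ be a partial order on finitely many events, each with its own finite increasing list of disjoint closed bounded windows. Call $(\xi,w)$ a schedule if each event selects one window containing $\xi_v$, and $\xi_u\le\xi_v$ whenever $u\preceq v$. Then $(\xi,w)$ is in the convex hull of the schedules if and only if (8) holds and there is a vector $g$ with*

$$A_{vk}\le g_{vk}\le B_{vk},\qquad g_{uk}\le g_{vk}\ \ (u\preceq v),\qquad \xi_v=\lambda_0+\sum_{k=1}^K d_kg_{vk}.\tag{9}$$

*Proof.* For a schedule, take $g_{vk}=\min\{1,(\xi_v-\lambda_{k-1})^+/d_k\}$. Necessity follows by convexity.

Conversely, assume (8) and (9). For $\theta\in(0,1]$, let $t_v(\theta)$ be the largest $t$ with $Z_{vt}\ge\theta$, and let

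$$\xi_v(\theta)=\lambda_0+\sum_{k:\,g_{vk}\ge\theta}d_k.$$

Then $\xi_u(\theta)\le\xi_v(\theta)$ whenever $u\preceq v$. Write $t=t_v(\theta)$. If $\lambda_k\le\alpha_{vt}$, then $g_{vk}\ge A_{vk}\ge Z_{vt}\ge\theta$. If $\lambda_k>\beta_{vt}$, then $g_{vk}\le B_{vk}\le Z_{v,t+1}<\theta$. Hence $\alpha_{vt}\le\xi_v(\theta)\le\beta_{vt}$, and each $\theta$ gives a schedule. There are finitely many such schedules, and their average over $\theta\in(0,1]$ is $(\xi,w)$. ∎

For a sequence, the variables $g$ can be eliminated explicitly. Add two dummy events $0$ and $2q+1$, with

$$\xi_0=\lambda_0,\quad A_{0k}=B_{0k}=0,\qquad \xi_{2q+1}=\lambda_K,\quad A_{2q+1,k}=B_{2q+1,k}=1.$$

For $1\le u<v\le2q$ and $t\in T$, let $\delta_{uv}(t)$ be the least $t'$ with $\beta_{vt'}\ge\alpha_{ut}$, or $p+1$ if there is none.

**Theorem 1.** *For every instance and every sequence $\pi$, the polytope $Q(\pi)$ is described by (8) and*

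$$Z_{ut}\le Z_{v,\delta_{uv}(t)}\qquad(1\le u<v\le2q,\ t\in T),\tag{10}$$

$$\xi_v-\xi_u\ \ge\ \sum_{k=1}^K d_k\max_{u\le u'<v'\le v}\,(A_{v'k}-B_{u'k})^+\qquad(0\le u<v\le2q+1).\tag{11}$$

*Its projection onto the $w$-variables is described by (8) and (10).*

Each constraint (11) stands for finitely many linear inequalities, obtained by choosing for each $k$ either $0$ or one of the forms $A_{v'k}-B_{u'k}$.

*Proof.* If event $u$ uses window $t$ or a later one, then $\xi_v\ge\alpha_{ut}$, which proves (10). For (11), take $g$ from Lemma 1 and put $g_{0k}=0$ and $g_{2q+1,k}=1$. Then $g_{vk}-g_{uk}$ is nonnegative and at least $g_{v'k}-g_{u'k}\ge A_{v'k}-B_{u'k}$. Multiplying by $d_k$ and summing gives (11).

Now assume (8) and (10). We claim that $A_{uk}\le B_{vk}$ whenever $u\le v$. This is clear if $u=v$, if one of the events is a dummy, or if $A_{uk}$ is an empty sum. Otherwise $A_{uk}=Z_{ut}$ for some $t$ with $\alpha_{ut}\ge\lambda_k$, and $Z_{ut}\le Z_{v,\delta_{uv}(t)}\le B_{vk}$. Define

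$$\bar A_{vk}=\max_{v'\le v}A_{v'k},\qquad \bar B_{vk}=\min_{v'\ge v}B_{v'k}.$$

Both are nondecreasing in $v$, from $0$ to $1$, and $A_{vk}\le\bar A_{vk}\le\bar B_{vk}\le B_{vk}$. Taking $g=\bar A$ in Lemma 1 proves the statement on the projection.

Assume also (11). Since $A_{v'k}-B_{u'k}\le0$ for $v'\le u'$, the right-hand side of (11) equals $\sum_kd_k(\bar A_{vk}-\bar B_{uk})^+$. For each $k$ and $\theta\in(0,1]$, put

$$J(k,\theta)=\{j_1,\dots,j_2\},\qquad j_1=\min\{j:\bar B_{jk}\ge\theta\},\quad j_2=\min\{j:\bar A_{jk}\ge\theta\}.$$

This is a nonempty interval of $\{1,\dots,2q+1\}$, and

$$J(k,\theta)\subseteq\{u+1,\dots,v\}\iff \bar B_{uk}<\theta\le\bar A_{vk}.\tag{12}$$

Give each interval $J$ the supply

$$\rho_J=\sum_kd_k\,\bigl|\{\theta:J(k,\theta)=J\}\bigr|,$$

where $|\cdot|$ denotes length. Give each index $j$ the demand $D_j=\xi_j-\xi_{j-1}$, which is nonnegative by (11). Total supply and total demand both equal $\lambda_K-\lambda_0$.

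By (12), the inequalities (11) say that

$$\sum_{J\subseteq U}\rho_J\le\sum_{j\in U}D_j$$

for every interval $U$. The same then holds for every set $U$, because an interval contained in $U$ lies in one of its maximal intervals. By the supply–demand theorem [7], this condition guarantees probability vectors $f_J$, supported on $J$, with $\sum_J\rho_Jf_J=D$. Set

$$g_{vk}=\int_0^1\sum_{j\le v}f_{J(k,\theta)}(j)\,d\theta .$$

Then $g_{vk}$ is nondecreasing in $v$, and $\sum_kd_kg_{vk}=\sum_{j\le v}D_j=\xi_v-\lambda_0$. The integrand is $1$ for $\theta\le\bar A_{vk}$ and $0$ for $\theta>\bar B_{vk}$, so $\bar A_{vk}\le g_{vk}\le\bar B_{vk}$. Thus (9) holds, and Lemma 1 gives $(\xi,w)\in Q(\pi)$. ∎

We now specialize to one ship $i$ with $a_i\le\mu$. We drop the index $i$ and write $Q=Q(i)$. A pair $(t,h)\in T^2$ of arrival and departure periods is *feasible* if $s_t+a\le e_h$. Define

$$\sigma=\max\{t:s_t+a\le e_p\},\qquad\delta_t=\min\{h:s_t+a\le e_h\}\ \ (t\le\sigma),\qquad\tau=\delta_1,$$

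$$L_t=\sum_{t'\ge t}wl_{t'},\qquad R_h=\sum_{h'\ge h}wr_{h'},\qquad\Delta_{th}=L_t-R_{h+1}.$$

With $s_0=e_0=-\infty$ and $s_{p+1}=e_{p+1}=+\infty$, consider the lengths

$$\begin{aligned}
\kappa^1_{th}&=\bigl|(s_{t-1}+a,\,s_t+a]\cap(s_h,\,s_{h+1}]\bigr|,\\
\kappa^2_{th}&=\bigl|(e_{t-1}+a,\,e_t+a]\cap(e_h,\,e_{h+1}]\bigr|,\\
\kappa^3_{th}&=\bigl|(e_{t-1}+a,\,e_t+a]\cap(s_h,\,s_{h+1}]\bigr|.
\end{aligned}$$

For $\nu=1,2,3$, let $C^\nu$ be the set of feasible pairs with $\kappa^\nu_{th}>0$.

**Theorem 2.** *If $a\le\mu$, then $Q$ is described by (8) and*

$$wl_t=0\ \ (t>\sigma),\qquad wr_h=0\ \ (h<\tau),\qquad L_t\le R_{\delta_t}\ \ (t\le\sigma),\tag{13}$$
$$l\ge\sum_ts_twl_t,\qquad r\le\sum_he_hwr_h,\tag{14}$$
$$r\ge\sum_hs_hwr_h+\sum_{(t,h)\in S}\kappa^1_{th}\Delta_{th}\qquad(S\subseteq C^1),\tag{15}$$
$$l\le\sum_te_twl_t-\sum_{(t,h)\in S}\kappa^2_{th}\Delta_{th}\qquad(S\subseteq C^2),\tag{16}$$
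$$r-l\ge\sum_hs_hwr_h-\sum_te_twl_t+\sum_{(t,h)\in S}\kappa^3_{th}\Delta_{th}\qquad(S\subseteq C^3).\tag{17}$$

*If the other ships can be scheduled on $m-1$ berths, this system describes the projection of $P$ onto the variables $l,r,wl,wr$ of the ship.*

*Proof.* Apply Theorem 1 with $\xi_1=l+a$ and $\xi_2=r$. Given (8), constraints (10) are equivalent to (13). We use the identities

$$\lambda_0+\sum_kd_kA_{vk}=\sum_t\alpha_{vt}w_{vt},\qquad\lambda_0+\sum_kd_kB_{vk}=\sum_t\beta_{vt}w_{vt}.$$

In (11), the choice $(u,v)=(0,3)$ is trivial, and $(0,1)$ and $(2,3)$ give (14). The choices $(0,2)$, $(1,3)$ and $(1,2)$ give, respectively,

$$\begin{aligned}
r&\ge\textstyle\sum_hs_hwr_h+\sum_kd_k(A_{1k}-A_{2k})^+,\\
l&\le\textstyle\sum_te_twl_t-\sum_kd_k(B_{1k}-B_{2k})^+,\\
r-l&\ge\textstyle\sum_hs_hwr_h-\sum_te_twl_t+\sum_kd_k(B_{1k}-A_{2k})^+.
\end{aligned}$$

In line $\nu$, the difference in parentheses equals $\Delta_{th}$ when $(\lambda_{k-1},\lambda_k]$ lies in the intersection defining $\kappa^\nu_{th}$. If it lies in none of these intersections, the first term of the difference is $0$ or the second is $1$, so there is no contribution. Moreover, (13) implies $\Delta_{th}\le0$ for infeasible pairs. The last sum in line $\nu$ is therefore $\sum_{C^\nu}\kappa^\nu_{th}\Delta_{th}^+$. Linearizing gives (15)–(17), and Proposition 1 gives the final statement. ∎

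We next determine which of these inequalities are needed. Say that $(t,h)$ is *looser* than $(t',h')$ if $t\le t'$ and $h\ge h'$. A set $S\subseteq C^\nu$ is *closed* if it contains every pair $(t,h)\in C^\nu$ that has $t=1$, has $h=p$, or is looser than a pair of $S$.

**Theorem 3.** *Suppose that $\sigma\ge3$ and $\tau<p$. Then $\dim Q=\sigma+p-\tau+1$, and the facets of $Q$ are exactly those induced by:*

- *(a) the two inequalities (14);*
- *(b) inequalities (15) and (16) with $S$ closed;*
- *(c) inequalities (17) with $S$ closed and containing a pair with $s_t+a<e_h$;*
- *(d) $wl_t\ge0$ for $2\le t\le\sigma$, and for $t=1$ if $\delta_2=\tau$; $\ wr_h\ge0$ for $\tau\le h<p$, and for $h=p$ if $\delta_\sigma<p$; and $L_t\le R_{\delta_t}$ for $2\le t\le\sigma$ with $\delta_{t-1}<\delta_t$.*

*The facets in (a)–(c) are pairwise distinct.*

*Proof.* The schedules with a given feasible pair $(t,h)$ form the polygon

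$$\Pi_{th}=\{(l,r)\in[s_t,e_t]\times[s_h,e_h]:r-l\ge a\},$$

which is two-dimensional exactly when $s_t+a<e_h$. A *staircase* is a path of feasible pairs from $(1,\tau)$ to $(\sigma,p)$ that increases one coordinate by one at each step. Its $\sigma+p-\tau$ pairs have affinely independent vectors $(wl,wr)$, since each step introduces a new period.

*Dimension and (a).* The equations in (8) and (13) give $\dim Q\le\sigma+p-\tau+1$. The staircase through $(1,p)$ and the two-dimensional polygon $\Pi_{1p}$ give equality. They also show that no equation valid for $Q$ involves $l$ or $r$.

Consequently, an inequality involving $l$ or $r$ induces a facet if it is tight at some schedule of every pair of a staircase, and at two schedules of one such pair. Both inequalities (14) are tight at $(s_t,e_h)\in\Pi_{th}$ and along an edge of $\Pi_{1p}$. This proves (a).

*Tight schedules.* At a schedule with pair $(t,h)$, we have:

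- $\Delta_{t'h'}=1$ if $(t',h')$ is looser than $(t,h)$;
- $\Delta_{t'h'}=-1$ if $(t+1,h-1)$ is looser than $(t',h')$;
- $\Delta_{t'h'}=0$ otherwise.

Hence $\sum_{C^\nu}\kappa^\nu\Delta^+$ equals $(s_t+a-s_h)^+$, $(e_t+a-e_h)^+$ and $(e_t+a-s_h)^+$ for $\nu=1,2,3$, respectively. It follows that the schedule is tight for the inequality of family $\nu$ and set $S$ if and only if both of the following hold:

1. $\Delta\ge0$ on $S$ and $\Delta\le0$ on $C^\nu\setminus S$.
2. According to $\nu=1,2,3$, it satisfies $r=\max\{s_h,s_t+a\}$, $\ l=\min\{e_t,e_h-a\}$, or $r-l=\max\{s_h-e_t,a\}$.

Condition 2 holds at some point of every $\Pi_{th}$.

The definition of $\kappa^3$ shows that $C^3$ is the set of feasible pairs with $s_h<e_t+a$; here we use $e_{t-1}+a<s_t+a\le e_h<s_{h+1}$. In particular, $C^1,C^2\subseteq C^3$. For $(t,h)\in C^3$, the pair $(t+1,h-1)$ is not feasible, because $s_{t+1}+a>e_t+a>s_h>e_{h-1}$.

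*Sets that are not closed.* Let $(t,h)\in C^\nu\setminus S$ violate closedness. If $t=1$ or $h=p$, then $\Delta_{th}\ge0$ on $Q$. If $(t,h)$ is looser than $(t',h')\in S$, then $\Delta_{th}\ge\Delta_{t'h'}$ on $Q$. In both cases condition 1 forces $\Delta_{th}=0$ on the face. This equation fails on $\Pi_{th}$ and involves neither $l$ nor $r$, so the face is not a facet.

*Closed sets.* Let $S$ be closed. Let $Y$ be the set of feasible pairs that have $t=1$, have $h=p$, or are looser than a pair of $S$. Then $Y\cap C^\nu=S$, and every pair looser than a member of $Y$ is in $Y$. Call $(t,h)\in Y$ a *border pair* if $(t+1,h-1)\notin Y$. By the values of $\Delta$ listed above, every border pair satisfies condition 1. Every pair of $S$ is a border pair.

The border pairs form a staircase. Indeed, $(1,\tau)$ is a border pair, and there is at most one for each value of $t+h$. If $(t,h)\ne(\sigma,p)$ is a border pair, then so is $(t+1,h)$ when it belongs to $Y$, and otherwise so is $(t,h+1)$.

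It remains to find a border pair for which condition 2 holds on a segment.

- For (15), the staircase has a step $(t,h)\to(t,h+1)$, since $\tau<p$. Then $s_t+a<s_{h+1}$, so $r=s_{h+1}$ is an edge of $\Pi_{t,h+1}$.
- For (16), it has a step $(t,h)\to(t+1,h)$. Then $e_t+a<e_h$, so $l=e_t$ is an edge of $\Pi_{th}$.
- For (17), take $(t,h)\in S$ with $s_t+a<e_h$. The intervals $[s_t+a,e_t+a]$ and $[s_h,e_h]$ overlap in a segment, so $r-l=a$ is an edge of $\Pi_{th}$.

Thus the inequalities in (b) and (c) induce facets.

Now consider (17) when every pair of $S$ has $s_t+a=e_h$, and take a tight schedule with pair $(t,h)$. If $(t,h)\in C^3$, condition 1 gives $(t,h)\in S$, so $\Pi_{th}$ is a point. Otherwise $s_h\ge e_t+a$, and condition 2 gives $l=e_t$. In both cases $l=\min\{e_t,e_h-a\}$, so the schedule is also tight for (16) with the set $S\cap C^2$. The coefficients of $(l,r)$ in (16) and (17) are not proportional, so the face is not a facet.

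The five kinds of inequalities in (14)–(17) have different normal directions in $(l,r)$, so they induce different facets. Within one family, the facet of a closed set $S$ contains a schedule with pair $(t,h)\in C^\nu$ exactly when $(t,h)\in S$. This proves distinctness.

*Part (d).* Let $W$ be the projection of $Q$ onto $(wl,wr)$, which is given by (8) and (13). In the coordinates $L_2,\dots,L_\sigma,R_{\tau+1},\dots,R_p$, it is the order polytope of two chains joined by the relations $L_t\le R_{\delta_t}$ with $\delta_t>\tau$. The facets of an order polytope are given by the cover relations, the lower bounds of the minimal elements, and the upper bounds of the maximal elements [13]. Here these are exactly the inequalities in (d).

Since $\dim Q=\dim W+2$, no other face of $W$ gives a facet of $Q$. A facet of $W$ does give one if it contains a pair with a two-dimensional polygon. Such a pair is:

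- $(2,p)$ for $wl_1\ge0$;
- $(1,p-1)$ for $wr_p\ge0$;
- $(1,p)$ for the other nonnegativity constraints;
- $(t,p)$ for $L_t\le R_{\delta_t}$ with $t<\sigma$;
- $(1,\delta_\sigma-1)$ for $L_\sigma\le R_{\delta_\sigma}$, since $\delta_\sigma-1\ge\delta_{\sigma-1}\ge\delta_2$.

By Theorem 2 there are no further facets. ∎

We now return to $P$, under the hypothesis used for the facet results of [9]. We write $\sigma_j,\tau_j$ for the parameters of ship $j$.

**Theorem 4.** *Suppose that some solution uses at most $m-2$ berths, and that any two ships can be served on one berth in either order. Let $F$ be a facet of $Q(i)$. Its inequality induces a facet of $P$ if and only if, for every $j\ne i$, the facet $F$ contains a schedule of $i$ that $j$ can follow and a schedule of $i$ that $j$ can precede.*

*If $\tau_i<\sigma_j$ and $\tau_j<\sigma_i$ for all $j\ne i$, this condition holds for every facet, except possibly those induced by $wl_{i\sigma_i}\ge0$ and $wr_{i\tau_i}\ge0$.*

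*Proof.* Let $\hat F$ be the face of $P$ induced by the inequality. By Proposition 1, it is a proper face and projects onto $F$. If the condition fails, then $y_{ij}=0$ on $\hat F$ or $y_{ji}=0$ on $\hat F$, for some $j$. Each of these equations defines a proper face of $P$ that projects onto all of $Q(i)$. That face strictly contains $\hat F$, so $\hat F$ is not a facet.

Assume the condition, and consider an equation valid on $\hat F$, with coefficient vector $\gamma$. Take a solution using at most $m-2$ berths, and move $i$ to an empty berth with a schedule from $F$. Set to $1$ only the $y$-variables that record the order within each berth. We call this the *base solution*; it still has an empty berth. Since $z$ can be increased freely, $\gamma(z)=0$, and we keep $z$ large from now on. Each modification below starts from the base solution and stays in $\hat F$.

1. Any ship can be moved to the empty berth with no other change, and the berths can be relabeled beforehand. So $\gamma(x_{jk})$ does not depend on $k$, and the $x$-terms are constant on $P$.
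2. Once $j\ne i$ is alone on the empty berth, its $y$-variables can be set to $0$ one at a time. So $\gamma$ vanishes on every $y$-variable that equals $1$ in the base solution.
3. Ship $j$ can then take any schedule. So the terms in $l_j,r_j,wl_j,wr_j$ have a constant sum on $Q(j)$, and hence on $P$.
4. For distinct $j,j'\ne i$, serve $j$ and then $j'$ on the empty berth, with $y_{jj'}=1$ and their other $y$-variables equal to $0$. By steps 1–3, $\gamma(y_{jj'})=0$.
5. For $j\ne i$, give $i$ a schedule from $F$ that $j$ can follow, and serve $j$ at such a later time, alone on the empty berth. Both values of $y_{ij}$ are feasible, so $\gamma(y_{ij})=0$. Symmetrically, $\gamma(y_{ji})=0$.

Modulo the equations of $P$, our equation therefore involves only $l_i,r_i,wl_i,wr_i$. It holds on $F$, so it is a combination of the equation of $F$ and those of $Q(i)$. Hence $\hat F$ is a facet.

Finally, a facet not induced by $wr_{i\tau_i}\ge0$ contains a schedule with $r_i\le e_{\tau_i}$. If $\tau_i<\sigma_j$, ship $j$ can follow it during $[s_{\sigma_j},e_p]$. The other case is symmetric. ∎

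**Example.** Let $p\ge4$, $s_t=12t$, $e_t=12t+2$ and $a=13$. Then $\sigma=p-1$, $\tau=2$, and each $C^\nu$ equals $\{(t,t+1):t<p\}$. On these pairs, $\kappa^1=\kappa^2=1$ and $\kappa^3=3$. A set is closed exactly when it contains $(1,2)$ and $(p-1,p)$. Thus (15)–(17) induce $3\cdot2^{p-3}$ distinct facets of $Q$. If all ships have this attention time and two berths are spare, all of them lift to facets of $P$.

**Remark.** Constraints (13) and (14), and the cases $S=\emptyset$ of (15) and (16), come from [9]. The example shows that some statements there need adjustment.

- The closed formulas in [9] for $\sigma$, $\tau$ and $\delta_t$ give $p-2$, $3$ and $t+2$. The definitions of these parameters in [9] give $p-1$, $2$ and $t+1$, and these are the values we use.
- The system in [9, Theorem 3] omits the valid equation $wl_p=0$.
- The empty set is not closed, so two of the four inequalities in [9, Theorem 2] do not induce facets in this instance.

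None of our proofs depends on these statements.

Theorem 1 also yields a description in which a precedence variable is free. Fix ships $i\ne j$, and number the events of the sequence $(i,j)$ from $1$ to $4$. Build a digraph with a node $(v,t)$ for each form $Z_{vt}$, $1\le t\le p+1$. Merge the nodes $(v,1)$ into a node $\top$ with $Z_\top=1$, and the nodes $(v,p+1)$ into a node $\bot$ with $Z_\bot=0$.

Let $E_1$ consist of all arcs $(v,t+1)\to(v,t)$ and all arcs $(u,t)\to(v,\delta_{uv}(t))$ with $u<v$. Let $E_0\subseteq E_1$ consist of the arcs of the first kind, and those of the second kind with $(u,v)\in\{(1,2),(3,4)\}$. A *mixed path* goes from $\bot$ to $\top$, traversing arcs of $E_0$ forwards and arcs of $E_1$ backwards.

**Theorem 5.** *Suppose that the ships other than $i$ and $j$ can be scheduled on $m-2$ berths. The projection of $P$ onto $(wl_i,wr_i,wl_j,wr_j,y_{ij})$ is described by (8), $y_{ij}\ge0$, the inequalities $Z_\phi\le Z_\psi$ for $(\phi,\psi)\in E_0$, and*

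$$y_{ij}\le\sum_{(\phi,\psi)\text{ forward in }\Gamma}(Z_\psi-Z_\phi)\qquad\text{for every mixed path }\Gamma.\tag{18}$$

*Proof.* Place $i$ and $j$ on the two free berths and apply the last statement of Theorem 1. This shows that a binary vector $w$ satisfying (8) extends to a solution with $y_{ij}=c$ if and only if $Z$ is nondecreasing along $E_c$, for $c=0,1$.

If $y_{ij}=0$, every term in (18) is nonnegative. If $y_{ij}=1$, then $Z$ increases by $1$ in total along $\Gamma$ and does not increase on backward steps. So (18) is valid.

Conversely, take a point satisfying the system. Give each forward step the length $Z_\psi-Z_\phi\ge0$ and each backward step the length $0$. Let $\eta$ be the distance from $\bot$. Then $\eta$ is nondecreasing along $E_1$, and $\eta_\psi-\eta_\phi\le Z_\psi-Z_\phi$ on $E_0$. By (18), $y_{ij}\le\eta_\top\le1$.

Put $Z^1=(y_{ij}/\eta_\top)\,\eta$, or $Z^1=0$ if $y_{ij}=0$, and put $Z^0=Z-Z^1$. For $c=0,1$, the vector $Z^c$ is nondecreasing along $E_c$ and vanishes at $\bot$. Also $Z^1_\top=y_{ij}$ and $Z^0_\top=1-y_{ij}$. For $0<\theta\le Z^c_\top$, the indicator vector of $\{\phi:Z^c_\phi\ge\theta\}$ thus comes from a solution in which the precedence variable equals $c$. Integrating over $\theta$ and adding over $c$ expresses the point as a convex combination of projected solutions. ∎

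The mixed path that goes from $\bot$ to $(3,t)$, backwards to $(2,t)$, and then to $\top$ gives

$$y_{ij}+\sum_{h\ge t}wr_{ih}\le1+\sum_{h\ge t}wl_{jh}.$$

Inequality (23) of [9] is obtained from this one by dropping the terms $wr_{ih}$ with $t<h\le\sigma_j$. It is therefore dominated when $t<\sigma_j$, and the facet claim in [9, Theorem 6] has to exclude that case.

## 4. Computational aspects

Although the descriptions above can be exponentially large, they are easy to separate. The results of this section are theoretical, and we report no solver experiments.

**Proposition 2.** *The separation problem for $Q(\pi)$ can be solved with $O(q^2p)$ arithmetic operations and comparisons, and in particular with $O(p)$ for one ship. The system of Theorem 5 can be separated with $O(p\log p)$ such operations.*

*Proof.* We have $K<4qp$, and the values $\lambda_k$ are obtained by merging $4q$ sorted lists. Checking (8) and (10) and computing $\bar A$ and $\bar B$ takes $O(q^2p)$ operations.

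For each $k$, merging the nondecreasing lists $\bar A_{\cdot k}$ and $\bar B_{\cdot k}$ gives the $O(q)$ distinct intervals $J(k,\theta)$ and the lengths of the corresponding ranges of $\theta$. So all supplies $\rho_J$ are found in $O(qK)$ operations. By (12), the right-hand sides of (11) are the sums $\sum_{J\subseteq\{u+1,\dots,v\}}\rho_J$, and two-dimensional prefix sums give all of them in $O(q^2)$ operations. If one constraint is violated, choosing a maximizing term for each $k$ gives a violated linear inequality in $O(qK)$ further operations.

For Theorem 5, check the explicit constraints and then run Dijkstra's algorithm on a graph with $O(p)$ arcs. ∎

The makespan couples the berths, and it can be included by means of auxiliary variables.

**Proposition 3.** *Assign each ship to a berth and order the ships on each berth. Fix $x$ accordingly, and fix $y_{ij}=1$ exactly when $i$ precedes $j$ on the same berth. The resulting face of $P$, including the variable $z$, has an extended formulation with $O(n^2p)$ variables and constraints.*

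*Proof.* Translate the events of each berth as in Section 3. The last departure on each berth has $b_v=0$. Add an event $*$ with the single window $[s_1,e_p]$, lying above all these departures in the partial order. Constraints (3) then amount to the existence of a value $\xi_*\le z$. Apply Lemma 1, writing the order constraints in (9) only for the $O(n)$ cover relations. There are $2n+1$ events, and $K=O(np)$. ∎

## 5. Concluding remarks

We have described in the original variables the interaction between attention times and tides along any fixed sequence of ships. Inequalities (13)–(18) are valid for the whole formulation. For $q\ge2$, inequalities (10) and (11) are valid wherever the precedence variables along the sequence equal $1$, for example at the corresponding nodes of an enumeration tree.

We have classified the facets only for one ship. It remains open to do so for longer sequences, to add the continuous variables to Theorem 5, and to eliminate the auxiliary variables from Proposition 3. The practical effect of the new inequalities in a branch-and-cut algorithm also remains to be measured.

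## References

[1] Barros, V.H., Costa, T.S., Oliveira, A.C., Lorena, L.A., 2011. Model and heuristic for berth allocation in tidal bulk ports with stock level constraints. Computers & Industrial Engineering 60, 606–613.

[2] Bierwirth, C., Meisel, F., 2015. A follow-up survey of berth allocation and quay crane scheduling problems in container terminals. European Journal of Operational Research 244, 675–689.

[3] Conforti, M., Di Summa, M., Eisenbrand, F., Wolsey, L.A., 2009. Network formulations of mixed-integer programs. Mathematics of Operations Research 34, 194–209.

[4] Conforti, M., Wolsey, L.A., Zambelli, G., 2010. Projecting an extended formulation for mixed-integer covers on bipartite graphs. Mathematics of Operations Research 35, 603–623.

[5] Du, Y., Chen, Q., Lam, J.S.L., Xu, Y., Cao, J.X., 2015. Modeling the impacts of tides and the virtual arrival policy in berth allocation. Transportation Science 49, 939–956.

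[6] Ernst, A.T., Oğuz, C., Singh, G., Taherkhani, G., 2017. Mathematical models for the berth allocation problem in dry bulk terminals. Journal of Scheduling 20, 459–473.

[7] Gale, D., 1957. A theorem on flows in networks. Pacific Journal of Mathematics 7, 1073–1082.

[8] He, T., Tawarmalani, M., 2024. Discreteness to convexity: promotion planning via simplotope triangulation. arXiv:2408.04562.

[9] Marenco, J., 2025. A polyhedral study of the berth allocation problem with tides. Procedia Computer Science 273, 14–21.

[10] Möhring, R.H., Schulz, A.S., Stork, F., Uetz, M., 2001. On project scheduling with irregular starting time costs. Operations Research Letters 28, 149–154.

[11] Postnikov, A., 2009. Permutohedra, associahedra, and beyond. International Mathematics Research Notices 2009, 1026–1106.

[12] Sartori, C.S., Smet, P., Vanden Berghe, G., 2023. Models and algorithms for simple disjunctive temporal problems. arXiv:2302.02644.

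[13] Stanley, R.P., 1986. Two poset polytopes. Discrete & Computational Geometry 1, 9–23.

[14] Vidal, T., Crainic, T.G., Gendreau, M., Prins, C., 2015. Timing problems and algorithms: time decisions for sequences of activities. Networks 65, 102–128.
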